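# Probability-Maximizing Change Detection: The Price of Optimality for All Windows at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In probability-maximizing change detection, a rule is scored by its probability of stopping within $\xi$ observations of a change, subject to an average run length (ARL) of at least $\varepsilon$. The optimal rule of Tajer and Heydari depends on $\xi$. This paper asks how much run length a **single** rule must give up to match the optimal success probability for **every** $\xi$. The delay of such a rule is stochastically no larger than that of any competitor with ARL $\varepsilon$.

The largest possible ARL of such a rule is shown to be $(4+o(1))\,\varepsilon/\log^2\varepsilon$. The constant is the same for all pairs of distributions whose log-likelihood ratio has finite positive variance before the change. It is also the same under the Lorden-type, Pollak-type, and survival-weighted average criteria. A multiscale scan attains it, and the converse covers all randomized stopping rules. The paper also gives the exact first-order price of an interval of long windows, and the price, up to constants, of an arbitrary set of windows between the logarithmic and polynomial scales.

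## 1. Introduction

The classical optimal change detectors are tied to particular losses. CuSum minimizes Lorden's worst-case mean delay [2, 3], the Shiryaev–Roberts rule minimizes the stationary mean delay [4], and an exponential delay penalty calls for a different rule [5].

The probability-maximizing approach, which originates with Bojdecki [6], uses the loss that records whether the delay exceeds a window $\xi$. For $\xi=1$, the Shewhart test is minimax [7, 8]. For general $\xi$, Tajer and Heydari [1] introduced a survival-weighted average criterion and found its optimizer, a truncated Shiryaev–Roberts test with a state-dependent boundary. Both the statistic and the boundary change with $\xi$.

As $\xi$ varies, the optimal values in [1] form the upper envelope of all delay distribution functions available at ARL $\varepsilon$. A rule that reached this envelope would serve every deadline, and hence every monotone loss. We call the factor by which its ARL must fall below $\varepsilon$ the *price* of simultaneous optimality. We obtain three results.

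1. **All windows.** The price is $(\tfrac14+o(1))\log^2\varepsilon$ (Theorem 2).
2. **Intervals of long windows.** The price is additive, and window $\xi$ contributes $\log(\varepsilon/\xi)/(2\xi)$ (Theorem 1).
3. **Arbitrary sets of windows.** Up to constants, the price is the number of windows that can be distinguished at relative resolution $1/\log\varepsilon$ (Theorem 3). In particular, each window of order $\log\varepsilon$ above the information scale of [1] consumes a constant share of the false-alarm budget.

The analysis rests on one observation. When a rule is restarted after each alarm, its miss probability equals the likelihood ratio carried, per unit time, by the intervals that contain no alarm. A good rule must therefore place an alarm in most intervals with a large likelihood ratio, and disjoint intervals need separate alarms.

First-order theory does not detect this price. Once the window exceeds the information scale, a constant-boundary rule already has success probability tending to one [1]; see also [9]. Work on transient changes [10, 11] studies moving-sum and window-limited rules for one duration or a weighted mixture of durations.

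The closest work concerns offline testing. Dümbgen and Spokoiny [12] showed that scale-dependent critical values attain the first-order detection boundary at all scales, and our thresholds agree with theirs to leading order. Walther and Perry [13] observed that such statements are too coarse to register even large multiplicity factors, and they compared calibrations by a finite-sample criterion. Our results determine the unavoidable factor in the sequential problem. We know of no earlier determination of its order.

The false-alarm calculations in Lemmas 5 and 6 follow the method of Pickands [14], as developed for multiscale scans by Siegmund and Venkatraman [15] and Kabluchko and Wang [16]. The local constant $1/4$ already appears in that theory. We give full proofs because we need scale-dependent thresholds and assume only a second moment.

Section 2 formulates the problem, and Section 3 gives finite-sample bounds. Sections 4–6 treat long windows, all windows, and arbitrary sets of windows. Section 7 concludes. The longer proofs are in the appendices.

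## 2. Observation Model and Simultaneous Formulation

### 2.1 Observation Model

The observations $X_1,X_2,\dots$ are independent and generate the filtration $\{\mathcal F_t\}$. Under $\mathbb P_\gamma$, they have law $F_0$ before time $\gamma$ and law $F_1$ from time $\gamma$ on. We write $\mathbb P$ and $\mathbb E$ for the no-change law and expectation.

Let $Y_t\triangleq\log\frac{dF_1}{dF_0}(X_t)$. Throughout, $F_0$ and $F_1$ are mutually absolutely continuous, and
$$0<\sigma^2\triangleq\operatorname{Var}_{\mathbb P}(Y_1)<\infty .$$
A *rule* is a possibly randomized stopping time $\tau$ with $0<\mathbb E[\tau]<\infty$.

### 2.2 Success Criteria

We use the three single-opportunity criteria of [1]:
$$\begin{aligned}
\mathcal L^\xi_{\rm L}(\tau)&\triangleq\inf_\gamma\operatorname{ess\,inf}\ \mathbb P_\gamma(\tau<\gamma+\xi\mid\mathcal F_{\gamma-1},\tau\ge\gamma),\\
\mathcal L^\xi_{\rm P}(\tau)&\triangleq\inf_\gamma\ \mathbb P_\gamma(\tau<\gamma+\xi\mid\tau\ge\gamma),\\
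\mathcal L^\xi_{\rm A}(\tau)=\mathcal A_\xi(\tau)&\triangleq\sum_{\gamma}\frac{\mathbb P(\tau\ge\gamma)}{\mathbb E[\tau]}\,\mathbb P_\gamma(\tau<\gamma+\xi\mid\tau\ge\gamma).
\end{aligned}$$
As in [8], onsets with $\mathbb P(\tau\ge\gamma)=0$ impose no constraint. By averaging, $\mathcal L^\xi_{\rm L}\le\mathcal L^\xi_{\rm P}\le\mathcal A_\xi$. For $Q\in\{{\rm L,P,A}\}$, define
$$V_Q(\varepsilon,\xi)\triangleq\sup\{\mathcal L_Q^\xi(\tau):\mathbb E[\tau]\ge\varepsilon\}.$$

### 2.3 The Price of a Set of Windows

Fix a criterion $Q$ for the single rule and a criterion $Q'$ for its competitors. The *price* of $\Xi\subset\mathbb N$ is
$$\Pi(\varepsilon,\Xi)\triangleq\inf\left\{\frac{\varepsilon}{\mathbb E[\tau]}:\ \mathcal L^\xi_Q(\tau)\ge V_{Q'}(\varepsilon,\xi)\ \text{ for all }\xi\in\Xi\right\}.$$
All results hold for all nine pairs $(Q,Q')$. The price is largest for $({\rm L,A})$ and smallest for $({\rm A,L})$. We therefore prove upper bounds for the former and lower bounds for the latter.

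### 2.4 Scan Rules

For an interval $w$ of positive integers, let $|w|$ be its length and let $S_w\triangleq\sum_{t\in w}Y_t$.

**Definition 1 (Scan).** A scan $\mathcal B$ consists of a set of lengths and a threshold $b_m\in[-\infty,\infty)$ for each length $m$ in the set. An interval $w$ of length $m$ is *flagged* if $S_w>b_m$. If $S_w=b_m$, it is flagged according to an independent coin whose bias depends only on $m$.

The *power* at length $m$ is the $\mathbb P_1$-probability that $[1,m]$ is flagged. The rule $\tau_{\mathcal B}$ stops at the first $t$ at which a flagged interval ends. Its *rate* is $r(\mathcal B)\triangleq1/\mathbb E[\tau_{\mathcal B}]$.

The *matched scan* $\mathcal B^\star(\Xi)$ has power exactly $V_{\rm A}(\varepsilon,m)>0$ at each length $m\in\Xi$. Threshold tests of a given length are nested. Hence a test of at least this power almost surely flags every interval of that length that the matched scan flags.

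## 3. Alarms and Flagged Intervals: Finite-Sample Bounds

Run a rule $\tau$ under $\mathbb P$, restarting it with fresh randomization after every alarm. An interval is *pierced* if it contains an alarm time. The *weight* of $w$ is $e^{S_w}$. The *density* of a count or sum is the limit, as $T\to\infty$, of $1/T$ times its expectation over the objects contained in $[1,T]$. For example, alarms have density $1/\mathbb E[\tau]$.

**Lemma 1 (Packing and piercing).**

1. The rate $r(\mathcal B)$ is the density of the maximum number of pairwise disjoint flagged intervals. In particular, it is monotone and subadditive in the family of flagged intervals.
2. $\mathcal L_{\rm L}^m(\tau_{\mathcal B})$ is at least the power of $\mathcal B$ at length $m$. In particular, $\Pi(\varepsilon,\Xi)\le\varepsilon\,r(\mathcal B^\star(\Xi))$.
3. The weight of the pierced intervals of length $m$ has density $\mathcal A_m(\tau)$. The weight of the unpierced ones has density $1-\mathcal A_m(\tau)$.

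*Proof.* See Appendix A. ∎

Part 2 is Lorden's device of starting a test at every time [2]. Part 3 is a renewal form of the average-success identity of [1].

**Lemma 2 (Covering inequality).** For every rule $\tau$ and every scan with length set $\Xi$ and finite thresholds,
$$r(\mathcal B)\le\frac1{\mathbb E[\tau]}+\sum_{m\in\Xi}e^{-b_m}\big(1-\mathcal A_m(\tau)\big).$$

*Proof.* In a disjoint family of flagged intervals, the pierced members are no more numerous than the alarms. Each unpierced member $w$ satisfies $1\le e^{-b_{|w|}}e^{S_w}$. Take densities and apply Lemma 1. ∎

**Lemma 3 (One window).** There is a constant $C=C(F_0,F_1)$ such that $r(\mathcal B^\star(\{m\}))\le C\sqrt m/\varepsilon$ for all $1\le m<\varepsilon$.

*Proof.* See Appendix B. ∎

## 4. Simultaneous Detection: Long Windows

Define
$$\Lambda\triangleq\log\varepsilon,\qquad\psi(\theta)\triangleq\log\mathbb E[e^{\theta Y_1}],\qquad\kappa(\theta)\triangleq\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta x\psi''(x)\,dx .$$
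Let $\theta_*\triangleq\sup\{\theta:\psi(\theta)<\infty\}\ge1$ and $J_*\triangleq\kappa(\theta_*-)$. Then
$$J_*\ge\kappa(1-)=I\triangleq{\sf D}_{\rm KL}(F_1\|F_0).$$
Fix $J\in(0,J_*)$ and $a\in(0,1)$. Choose $\bar\theta<\theta^+<\theta_*$ with $\kappa(\bar\theta)>J$. On $[0,\theta^+]$, the function $\psi''$ is continuous and positive, and $\psi''(0)=\sigma^2$.

A length $m$ is *regular* if $\Lambda/J\le m\le\varepsilon/\Lambda$. It is *long* if, in addition, $m\ge\Lambda^{5/4}$. For regular $m$, set
$$k_m\triangleq\log\frac\varepsilon m,\qquad K_m\triangleq k_m+\frac12\log\frac{k_m}\pi,\qquad v_m\triangleq\frac{2k_m}m,\qquad p_m\triangleq\frac{e^{-K_m}}{\sqrt{4\pi k_m}}=\frac1{\varepsilon v_m}.$$
Let $\theta_m>0$ solve $m\kappa(\theta_m)=K_m$. For $|w|=m$, define
$$Z_w\triangleq\theta_m\big(S_w-m\psi'(\theta_m)\big)=\theta_mS_w-m\psi(\theta_m)-K_m .$$

We write $r(\Xi,u)$ for the rate of the scan that flags $w$ when $|w|\in\Xi$ and $Z_w\ge u$. Its threshold and miss probability at length $m$ are
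$$b_m(u)\triangleq m\psi'(\theta_m)+u/\theta_m,\qquad\beta_m(u)\triangleq\mathbb P_1(Z_{[1,m]}<u).$$
For a shift from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$ with any $\mu>0$, the test $Z_w\ge0$ is $\sum_{t\in w}X_t\ge\sqrt{2mK_m}$.

**Conventions.** Limits are taken as $\varepsilon\to\infty$ and are uniform over the stated lengths. The positive constants $c,C$ depend only on $F_0,F_1,J,a$, and never on $u$. How large $\varepsilon$ must be may depend on any fixed parameter.

The following facts are immediate from the definitions.

- For regular $m$, we have $k_m\to\infty$, $\theta_m\le\bar\theta$, and $\theta_m^2\asymp v_m\le2J$.
- For long $m$, we have $\theta_m\to0$ and $\sigma^2\theta_m^2\sim v_m$.
- If $m'\asymp m$, then $k$, $v$, and $p$ at the two lengths are of the same order. If $m'\sim m$, they are asymptotically equal.

**Lemma 4 (Tail estimates).** Let $m=|w|$ and $m'=|w'|$ be regular, let $u$ be fixed, and let $\varepsilon$ be large.

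1. $\mathbb P(Z_w\ge u)\ge c\,e^{-u}p_m$.
2. If $m$ is long, then $\beta_m(u)\le C\,e^{b_m(u)-u}p_m$.
3. There is a constant $D$ such that, if $w\cap w'\ne\emptyset$ and $m\le m'$, then for all $y\in\mathbb R$,
$$\mathbb P(Z_w\ge y,\ Z_{w'}\ge y)\le\begin{cases}C\,e^{-y}p_m\,e^{-c\,v_m|w\triangle w'|},&m'\le Dm,\\ e^{-2y}\,m\,\varepsilon^{-1-a/2},&Dm<m'\le\varepsilon^{1-a}.\end{cases}$$

*Proof.* See Appendix C. ∎

Two lengths are *comparable* if their ratio lies in $[1/D,D]$. We measure a set of windows in two ways:
$$\Sigma(\Xi)\triangleq\frac14\sum_{m\in\Xi}v_m=\sum_{m\in\Xi}\frac{\log(\varepsilon/m)}{2m},\qquad N(\Xi)\triangleq\#\{\lfloor\Lambda\log m\rfloor:m\in\Xi\}.$$

**Lemma 5 (Upper bounds on rates).** Fix $u\in\mathbb R$.

1. For every set $\Xi$ of regular lengths and all large $\varepsilon$, $r(\Xi,u)\le Ce^{-u}N(\Xi)/\varepsilon$.
2. If $\Xi$ is an interval of long lengths and $\Sigma(\Xi)\to\infty$, then $r(\Xi,u)\le(1+o(1))e^{-u}\Sigma(\Xi)/\varepsilon$.
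3. If $m$ is long, then $r(\{m\},u)\le(1+o(1))e^{-u}/\varepsilon$.

*Proof.* See Appendix D. ∎

**Lemma 6 (Lower bounds on rates).** The bound in Lemma 5(3) holds with asymptotic equality. So does the bound in Lemma 5(2), provided that $\max\Xi\le\varepsilon^{1-a}$.

*Proof.* See Appendix E. ∎

**Theorem 1 (Price of an interval of long windows).** Let $\Xi\subset[\Lambda^{5/4},\varepsilon^{1-a}]$ be an interval of integers with $\Sigma(\Xi)\to\infty$. Then
$$\Pi(\varepsilon,\Xi)\sim\sum_{\xi\in\Xi}\frac{\log(\varepsilon/\xi)}{2\xi}.$$

*Proof.* Fix $u>0$. For long $m$, we have $e^{-u/\theta_m}=o(v_m^2)$.

**Step 1: Achievability.** Apply Lemma 2 to the single length $m$ at level $-u$, and to any rule with ARL at least $\varepsilon$. With Lemma 6, this gives
$$1-V_{\rm A}(\varepsilon,m)\ge e^{b_m(-u)}\,\frac{e^u-1-o(1)}\varepsilon .$$
By Lemma 4(2),
$$\beta_m(-2u)\le Ce^{b_m(-u)}\,\frac{e^{2u-u/\theta_m}}{\varepsilon v_m}=o\!\left(\frac{e^{b_m(-u)}}\varepsilon\right).$$
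Thus the test $Z_w\ge-2u$ has power at least $V_{\rm A}(\varepsilon,m)$, and $r(\mathcal B^\star(\Xi))\le r(\Xi,-2u)$. Apply Lemma 5(2) and let $u\downarrow0$ to obtain
$$\varepsilon\,r(\mathcal B^\star(\Xi))\le(1+o(1))\,\Sigma(\Xi).\tag{1}$$
This step does not use the condition $\max\Xi\le\varepsilon^{1-a}$.

**Step 2: Converse.** By Lemma 5(3), $r(\{m\},u)\le1/\varepsilon$ for large $\varepsilon$. Lemma 1(2) then gives $V_{\rm L}(\varepsilon,m)\ge1-\beta_m(u)$.

Suppose that $\mathcal A_m(\tau)\ge V_{\rm L}(\varepsilon,m)$ for all $m\in\Xi$. By Lemma 4(2),
$$e^{-b_m(2u)}\big(1-\mathcal A_m(\tau)\big)\le Ce^{-u/\theta_m}p_m=o(v_m/\varepsilon).\tag{2}$$
Lemmas 2 and 6, applied at level $2u$, yield
$$\frac{\varepsilon}{\mathbb E[\tau]}\ge\big(e^{-2u}-o(1)\big)\Sigma(\Xi).$$
Letting $u\downarrow0$ completes the proof. ∎

## 5. Simultaneous Detection: All Windows

**Theorem 2 (Price of all windows).** As $\varepsilon\to\infty$,
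$$\Pi(\varepsilon,\mathbb N)\sim\frac14\log^2\varepsilon .$$
More generally, for every $\alpha\in(0,1]$,
$$\Pi\big(\varepsilon,\{\xi:\xi\le\varepsilon^\alpha\}\big)\sim\frac{\alpha(2-\alpha)}4\log^2\varepsilon .$$
In each case the matched scan attains the price to first order.

*Proof.* The long lengths not exceeding $\varepsilon^\alpha$ form an interval with
$$\Sigma\sim\frac12\int_0^{\alpha\Lambda}(\Lambda-x)\,dx=\frac{\alpha(2-\alpha)}4\Lambda^2 .$$
The price is monotone in $\Xi$. Applying Theorem 1 to $[\Lambda^{5/4},\varepsilon^{\alpha'}]$ and letting $\alpha'\uparrow\alpha$ therefore gives the lower bounds.

For the upper bounds, split the matched scan into three parts and use subadditivity.

- Lengths below $\Lambda^{5/4}$ contribute a rate of at most $C\Lambda^{15/8}/\varepsilon$, by Lemma 3.
- Long lengths contribute at most $(1+o(1))\Sigma/\varepsilon$, by (1).
- Lengths above $\varepsilon/\Lambda$ contribute at most $\Lambda/\varepsilon$, by Lemma 1(1).

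The first and third contributions are $o(\Lambda^2/\varepsilon)$. ∎

**Corollary 1 (One rule for every monotone loss).** The rule $\tau^\star\triangleq\tau_{\mathcal B^\star(\mathbb N)}$ satisfies $\mathbb E[\tau^\star]\sim4\varepsilon/\log^2\varepsilon$. Let $\tau$ be any rule with $\mathbb E[\tau]\ge\varepsilon$, and let $g:\mathbb N\cup\{\infty\}\to[0,\infty]$ be nondecreasing. Then
$$\sup_\gamma\operatorname{ess\,sup}\mathbb E_\gamma\big[g(\tau^\star-\gamma+1)\mid\mathcal F_{\gamma-1},\tau^\star\ge\gamma\big]\le\sum_\gamma\frac{\mathbb P(\tau\ge\gamma)}{\mathbb E[\tau]}\,\mathbb E_\gamma\big[g(\tau-\gamma+1)\mid\tau\ge\gamma\big].$$
No rule with this property has an asymptotically larger ARL.

*Proof.* Given any onset and almost any surviving history, the distribution function of the delay of $\tau^\star$ is at least $V_{\rm A}(\varepsilon,\xi)\ge\mathcal A_\xi(\tau)$ at every $\xi$. The inequality follows from this stochastic ordering. Conversely, the choices $g=\mathbf 1_{(\xi,\infty]}$ recover the constraints that define $\Pi(\varepsilon,\mathbb N)$, so Theorem 2 applies. ∎

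**Approximate matching.** Theorem 2 is unchanged if each miss probability may exceed its optimal value by a factor $\varepsilon^{B}$, for any fixed $B>0$. Indeed, $1/\theta_m\ge c\Lambda^{3/2}$ when $m\ge\Lambda^4$, so (2) survives this factor. Discarding the lengths below $\Lambda^4$ changes $\Sigma$ by only $o(\Lambda^2)$.

## 6. Arbitrary Sets of Windows and the Information Scale

The leading term in Theorem 2 comes from polynomially long windows, where misses are extremely rare. For windows of order $\log\varepsilon$, the tilt $\theta_m$ does not vanish. A rule can then compensate for ignoring some flagged intervals by piercing others that lie slightly below the threshold. The next lemma shows that this saves at most a constant factor.

**Lemma 7 (Converse for arbitrary sets).** Fix $u\in\mathbb R$ and let $\varepsilon$ be large. Let $\Xi\subset[\Lambda/J,\varepsilon^{1-a}]$ be nonempty. If $\mathcal A_m(\tau)\ge1-\beta_m(u)$ for all $m\in\Xi$, then
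$$\frac1{\mathbb E[\tau]}\ge\frac{c\,e^{-u}N(\Xi)}\varepsilon .$$

*Proof.* See Appendix F. ∎

**Theorem 3 (Price of an arbitrary set).** For all large $\varepsilon$ and every nonempty set of integers $\Xi\subset[\Lambda/J,\varepsilon^{1-a}]$,
$$c\,N(\Xi)\le\Pi(\varepsilon,\Xi)\le C\,N(\Xi).$$

*Proof.* By Lemma 5(1), there is a constant $u_+$ with $r(\{m\},u_+)\le1/\varepsilon$. By Lemma 7 applied to singletons, there is a constant $u_-$ such that no rule with ARL at least $\varepsilon$ has $\mathcal A_m(\tau)\ge1-\beta_m(u_-)$. Hence, throughout the stated range,
$$1-\beta_m(u_+)\le V_{\rm L}(\varepsilon,m)\le V_{\rm A}(\varepsilon,m)\le1-\beta_m(u_-).\tag{3}$$
The lower bound now follows from Lemma 7 at level $u_+$. The upper bound follows from Lemmas 1(2) and 5(1) at level $u_-$. ∎

**Corollary 2 (Logarithmic windows).** For fixed $B$, we have $\Pi(\varepsilon,\Xi)\asymp|\Xi|$ uniformly over nonempty $\Xi\subset[\Lambda/J,B\Lambda]$.

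Suppose also that $\theta_*>1$, and fix $\delta\in(0,\tfrac12)$. Then the set of windows with $\delta\le V_{Q'}(\varepsilon,\xi)\le1-\delta$ has price of order $\sqrt{\log\varepsilon}$.

*Proof.* Below $B\Lambda$, only boundedly many integers share a value of $\lfloor\Lambda\log m\rfloor$. Hence $N(\Xi)\asymp|\Xi|$.

If $\theta_*>1$, we may take $J>I$. Let $m=\lfloor\Lambda/I+x\sqrt\Lambda\rfloor$ with $x$ fixed. Then $\theta_m=1+O(\Lambda^{-1/2})$. Since $\psi(1)=0$, Taylor's formula gives
$$m\psi'(\theta_m)-K_m=m\big[\psi(\theta_m)+(1-\theta_m)\psi'(\theta_m)\big]=O(1).$$
Thus $b_m(u_\pm)=\Lambda+O(\log\Lambda)$. By (3) and the central limit theorem under $F_1$,
$$V_{Q'}(\varepsilon,m)\to\Phi\Big(xI^{3/2}/\sqrt{\psi''(1)}\Big),$$
where $\Phi$ is the standard normal distribution function. Since $V_{Q'}$ is monotone in the window, the set in question consists of $\Theta(\sqrt\Lambda)$ integers near $\Lambda/I$. The first claim now applies. ∎

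## 7. Concluding Remarks

For large $\varepsilon$, no rule with ARL $\varepsilon$ is optimal for all windows, and the shortfall has a universal size. Matching every window-specific optimum multiplies the false-alarm rate by $(\tfrac14+o(1))\log^2\varepsilon$. Guaranteeing the match for the worst pre-change history adds nothing to first order.

Two questions are not settled here. One is the sharp constant in Corollary 2, which we expect to depend on the model. The other is the price when the pre-change log-likelihood ratio has infinite variance.

## Appendix A. Proof of Lemma 1

**Part 1.** A largest disjoint family of intervals is obtained greedily, by always taking the available interval that ends first. For the flagged intervals, the right endpoints chosen in this way are the alarm times of $\tau_{\mathcal B}$ with restarts. The elementary renewal theorem gives the claim.

**Part 2.** If $[\gamma,\gamma+m-1]$ is flagged, then $\tau_{\mathcal B}<\gamma+m$. Under $\mathbb P_\gamma$, the probability that this interval is flagged equals the power. The event is independent of the observations before $\gamma$ and of the coins of all other intervals.

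**Part 3.** Apart from randomization, the event $\{\tau\ge\gamma+m\}$ depends only on the first $\gamma+m-1$ observations. A change of measure gives
$$\mathbb E[\tau]\big(1-\mathcal A_m(\tau)\big)=\sum_{\gamma\ge1}\mathbb P_\gamma(\tau\ge\gamma+m)=\mathbb E\sum_{w\subset[1,\tau-1],\ |w|=m}e^{S_w}.$$
The unpierced intervals are exactly those that lie within one cycle and end before its alarm. The renewal-reward theorem therefore gives their density. The weight of all intervals of length $m$ has density one, because $\mathbb E[e^{S_w}]=1$. ∎

## Appendix B. Proof of Lemma 3

**Step 1: The threshold is finite.** The length-$m$ scan $\{S_w\ge b\}$ has rate at least $\mathbb P(S_{[1,m]}\ge b)/m$. This exceeds $1/\varepsilon$ when $b$ is sufficiently negative. Lemma 2 then shows that $V_{\rm A}(\varepsilon,m)<1$. Hence the matched scan has a finite threshold, which we call $b$. Let $r$ be its rate.

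**Step 2: Comparison with a competitor.** Let $\mathbb E[\tau]\ge\varepsilon$. The flagged weight has density $V_{\rm A}(\varepsilon,m)$, and the pierced weight has density $\mathcal A_m(\tau)$. Their difference is the flagged unpierced weight minus the pierced unflagged weight. As in Lemma 2, the former has lower density at least $e^b(r-1/\varepsilon)$.

For the latter, we use the Kolmogorov–Rogozin inequality [17]. It implies that a sum of $j\ge0$ i.i.d. nondegenerate variables lies in any given unit interval with probability at most $C/\sqrt{j+1}$.

Condition on the history up to an alarm at time $t$. Let $w$ be the interval of length $m$ ending at $t+j$, where $0\le j<m$. Its last $j$ observations are independent of that history. Summing over unit intervals below $b$ shows that
$$e^{S_w}\mathbf 1\{S_w\le b\}$$
has conditional mean at most $Ce^b/\sqrt{j+1}$. Summing over $j$, the pierced unflagged weight has upper density at most $Ce^b\sqrt m/\varepsilon$. Therefore
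$$V_{\rm A}(\varepsilon,m)-\mathcal A_m(\tau)\ge e^b\left(r-\frac{1+C\sqrt m}\varepsilon\right).$$
The left side can be made arbitrarily small by the choice of $\tau$. ∎

## Appendix C. Proof of Lemma 4

**Step 1: A local estimate.** Under $\mathbb P^\theta$, let the law of each observation be tilted by $e^{\theta Y-\psi(\theta)}$. Take $0<\theta\le\bar\theta$ and $j\ge1$. Put $s^2=j\theta^2\psi''(\theta)$, and let $\varphi$ be the standard normal density.

By the Berry–Esseen theorem [17], every integrable $f$ of finite total variation ${\rm TV}(f)$ satisfies
$$\left|\mathbb E^\theta f\big(\theta(S_{[1,j]}-j\psi'(\theta))\big)-\frac1s\int f(x)\varphi(x/s)\,dx\right|\le\frac{\rho(\theta)\,{\rm TV}(f)}s,\tag{4}$$
where $\rho(\theta)\triangleq\theta\,\mathbb E^\theta|Y_1-\psi'(\theta)|^3/\psi''(\theta)$.

The function $\rho$ is bounded on $(0,\bar\theta]$ and tends to zero as $\theta\downarrow0$. On $\{Y_1<0\}$, this follows by dominated convergence from $\theta|Y_1|^3e^{\theta Y_1}\le Y_1^2$. On $\{Y_1\ge0\}$, it follows from the integrability of $Y_1^3e^{\bar\theta Y_1}$.

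**Step 2: Parts 1 and 2.** Take $\theta=\theta_m$ and $j=m$, so that $s^2\asymp k_m$. For any constant $C_0$,
$$\mathbb P(Z_w\ge u)=e^{-K_m}\mathbb E^\theta[e^{-Z_w};Z_w\ge u]\ge e^{-K_m-u-C_0}\,\mathbb P^\theta(u\le Z_w\le u+C_0).$$
By (4), the last probability is eventually at least $(C_0/3-2\sup\rho)/s$. Choosing $C_0$ large proves part 1.

Similarly,
$$\beta_m(u)=\mathbb E[e^{S_w};Z_w<u]=e^{b_m(u)-K_m-u}\,\mathbb E^\theta\big[e^{(1/\theta-1)(Z_w-u)};Z_w<u\big].$$
For long $m$, eventually $\theta\le1/2$. Then (4) bounds the last expectation by $C/s$, which proves part 2.

**Step 3: Very different lengths.** Write $\theta=\theta_m$ and $\theta'=\theta_{m'}$. If $m'>Dm$, then $\theta'^2\le C/D$, so $\theta+\theta'\le\theta^+$ when $D$ is large. By independence,
$$\log\mathbb E[e^{Z_w+Z_{w'}}]=-K_m-K_{m'}+|w\cap w'|\,\big[\psi(\theta+\theta')-\psi(\theta)-\psi(\theta')\big].$$
The last term is at most $Cm\theta\theta'\le C\Lambda/\sqrt D$, with $C$ independent of $D$. Fix $D$ so that this is at most $a\Lambda/2$. Since
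$$e^{-K_m-K_{m'}}\le mm'/\varepsilon^2\le m\,\varepsilon^{-1-a},$$
Markov's inequality gives the second bound in part 3.

**Step 4: Comparable lengths.** Tilt observation $t$ by $\lambda_t=\frac12(\theta\mathbf 1_w(t)+\theta'\mathbf 1_{w'}(t))$, and put $\bar Z=\frac12(Z_w+Z_{w'})$. The likelihood ratio of this tilt is $\exp\{\bar Z+\frac12(K_m+K_{m'})+\Delta\}$, where
$$\Delta=\sum_t\Big[\tfrac12\psi(\theta\mathbf 1_w(t))+\tfrac12\psi(\theta'\mathbf 1_{w'}(t))-\psi(\lambda_t)\Big]\ge c\,v_m|w\triangle w'|$$
by strong convexity. Hence
$$\mathbb P(\bar Z\ge y)\le Ce^{-K_m-\Delta-y}\,\mathbb E^\lambda\big[e^{-(\bar Z-y)};\bar Z\ge y\big].$$
One of $w\cap w'$ and $w\setminus w'$ has at least $m/2$ points. On that set, $\lambda_t$ is a constant in $[\theta/2,\bar\theta]$. Condition on the other observations and apply (4). This bounds the last expectation by $C/\sqrt{k_m}$, uniformly in $y$. ∎

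## Appendix D. Proof of Lemma 5

**Step 1: Freezing the tilt.** Fix a regular length $n$. Put
$$\theta=\theta_n,\qquad G_t=\theta Y_t-\psi(\theta),\qquad\tilde Z_w=\sum_{t\in w}G_t-K_n .$$
Suppose that $m=|w|$ is regular and $|m-n|=O(1/v_n)$. Then $m/n=1+O(1/k_n)$ and $K_m-K_n=O(1/k_n)$. Since $x\kappa'(x)/\kappa(x)\ge c$ on $(0,\bar\theta]$, also $\theta_m/\theta=1+O(1/k_n)$. Taylor's formula gives
$$\tilde Z_w=\frac\theta{\theta_m}Z_w+K_m-K_n+O\big(m(\theta-\theta_m)^2\big)=(1+o(1))Z_w+o(1),\tag{5}$$
with deterministic error terms.

Let $w_0$ be any interval with $|w_0|\sim n$. Tilting $w_0$ by $\theta$ and applying (4) gives
$$\mathbb P(\tilde Z_{w_0}\ge x)\le\Gamma e^{-x}p_n\qquad\text{for all }x\in\mathbb R.\tag{6}$$
Here $\Gamma\le C$ in general, and $\Gamma=1+o(1)$ if $n$ is long.

**Step 2: A maximal inequality.** We use an inequality of Harremoës [18], whose proof is short. Let $U_0=1,U_1,\dots,U_h$ be a positive martingale with maximum $U^*$. Integrating Doob's inequality and then applying Jensen's inequality gives
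$$\mathbb E[U^*]-1\le\mathbb E[U_h\log U^*]\le\mathbb E[U_h\log U_h]+\log\mathbb E[U^*].$$
Hence $\mathbb E[U^*]\le\chi(\mathbb E[U_h\log U_h])$, where $\chi(y)\ge1$ solves $\chi-1-\log\chi=y$. The function $\chi$ is continuous and increasing, and $\chi(y)\sim y$ as $y\to\infty$.

**Step 3: Boxes.** Fix an integer $M\ge1$, and let $h=\lceil M/v_n\rceil=o(n)$. A *box* is the set of intervals whose first point lies in one block of $h$ consecutive integers and whose last point lies in another. We consider boxes whose members have length $n+O(h)$.

The members of a box share a core $w_0$ with $|w_0|\sim n$. A disjoint family therefore contains at most one member of each box.

The maximum of $e^{\tilde Z_w}$ over a box is $e^{\tilde Z_{w_0}}U^*U'^*$, with three independent factors. Each of $U^*$ and $U'^*$ is the maximum of a product martingale with at most $h$ factors $e^{G_t}$, and $\mathbb E[G_te^{G_t}]=\kappa(\theta)$. By (5), (6), and Step 2,
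$$\mathbb P(\text{the box contains a flagged interval})\le(1+o(1))\,\Gamma e^{-u}p_n\,\chi(h\kappa(\theta))^2 .\tag{7}$$

**Step 4: Part 1.** Group the lengths in $\Xi$ by the value of $\lfloor\Lambda\log m\rfloor$. Let $n$ be the least length in a group, and take $M=1$. The group lies in $[n,n+2n/\Lambda)\subset[n,n+4h)$.

The intervals with these lengths are covered by five boxes per $h$ units of time. Since $h\kappa(\theta)\le C$, (7) bounds their rate by $Ce^{-u}p_n/h\le Ce^{-u}/\varepsilon$. Summing over the groups proves part 1.

**Step 5: Part 2.** Divide $\Xi$ into successive bands $[n,n+Mh)$, with $h$ recomputed for each band. A band needs $M+1$ boxes per $h$ units of time. Here $hv_n\to M$ and $h\kappa(\theta)\to M/2$. A complete band has $\Sigma(\text{band})\sim Mhv_n/4$.

By (7), the rate of a complete band is at most
$$(1+o(1))\,\frac{M+1}M\left(\frac{\chi(M/2)}{M/2}\right)^2\frac{e^{-u}\,\Sigma(\text{band})}\varepsilon .$$
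The last, possibly incomplete, band contributes $O(1/\varepsilon)=o(\Sigma(\Xi)/\varepsilon)$. Sum over the bands, let $\varepsilon\to\infty$, and then let $M\to\infty$.

**Step 6: Part 3.** Take $n=m$. The intervals $(i,m+i]$ with $0\le i\le h$ share the core $w_0=(h,m]$. The maximum of $e^{\tilde Z_w}$ over them is
$$e^{\tilde Z_{w_0}}\,e^{G_1+\dots+G_h}\max_{0\le i\le h}U_i,\qquad U_i=\exp\sum_{t=1}^i(G_{m+t}-G_t).$$
The middle factor tilts the first $h$ observations. Under that tilt, $U_i$ is a martingale, and the mean of $U_h\log U_h$ is $h\theta(\psi'(\theta)-\psi'(0))\to M$. By (6) and Step 2,
$$r(\{m\},u)\le(1+o(1))\,\frac{e^{-u}p_m\,\chi(M)}h=(1+o(1))\,\frac{\chi(M)}M\,\frac{e^{-u}}\varepsilon .$$
Letting $M\to\infty$ completes the proof. ∎

## Appendix E. Proof of Lemma 6

Let $W$ be a two-sided random walk with $W(0)=0$, whose steps away from the origin are i.i.d. $\mathcal N(-\eta/2,\eta)$. We use the classical formula
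$$q(\eta)\triangleq\Pr\big(W(i)<0\ \text{for all }i\ne0\big)=\exp\Big\{-2\sum_{j\ge1}\frac1j\Phi\big(-\tfrac12\sqrt{j\eta}\big)\Big\}\sim\frac\eta2\qquad(\eta\downarrow0).\tag{8}$$
In the notation of Siegmund [19], $q(\eta)=\frac\eta2\nu(\sqrt\eta)$ and $\nu(0+)=1$. We first treat an interval $\Xi$ of lengths.

**Step 1: A lattice of intervals.** Fix $\eta>0$ and an integer $R\ge2$. Divide $\Xi$ into successive bands $[n,n+R^2h)$, where $h=\lceil\eta/v_n\rceil$. Discard the last band if it is incomplete. The *lattice intervals* of a band are
$$(ih,\ n+jh],\qquad i\ge0,\quad0\le j-i\le R^2-R .$$
The *neighbors* of a lattice interval $w$ are the other lattice intervals of its band whose indices $i$ and $j$ each differ from those of $w$ by at most $R$. Because of the gaps between bands, every other lattice interval $w'\ne w$ meeting $w$ satisfies $|w\triangle w'|\ge Rh/2$.

Call $w$ a *peak* if $Z_w\ge u$ and $Z_w>Z_{w'}$ for every other lattice interval $w'$ that meets $w$. Peaks are flagged and pairwise disjoint. Their lower density is therefore a lower bound on $r(\Xi,u)$.

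**Step 2: Beating the neighbors.** We claim that
$$\mathbb P\big(Z_w\ge u,\ Z_w>Z_{w'}\text{ for all neighbors }w'\big)\ge\big(q(\eta)^2-o(1)\big)e^{-u}p_n.\tag{9}$$
Fix a small $\zeta>0$. By (5), for large $\varepsilon$ the event in (9) contains
$$E=\big\{u+\zeta\le\tilde Z_w\le1/\zeta,\ \ \tilde Z_{w'}-\tilde Z_w<-\zeta\text{ for all neighbors }w'\big\}.$$
Let $\mathbb E^w$ denote expectation when the observations in $w$ are tilted by $\theta=\theta_n$. Then $\mathbb P(E)=e^{-K_n}\mathbb E^w[e^{-\tilde Z_w};E]$.

The differences $\tilde Z_{w'}-\tilde Z_w$ depend only on the observations within $Rh=o(n)$ of the two ends of $w$. Consider the sum of $G_t$ over a block of length $h$.

- Outside $w$, it converges in law to $\mathcal N(-\eta/2,\eta)$, by the central limit theorem.
- Inside $w$, it converges in law to $\mathcal N(\eta/2,\eta)$, by (4).

Outside blocks are added and inside blocks are removed. The differences therefore converge jointly to $W_1(i'-i)+W_2(j'-j)$, where $W_1$ and $W_2$ are independent copies of $W$. These limits are all negative with probability at least $q(\eta)^2$.

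The end observations contribute a tight amount to $\tilde Z_w$, and $|w|\kappa(\theta)-K_n=O(1)$. Apply (4) to the remaining observations in $w$. Uniformly when the end contribution is bounded,
$$\mathbb E^w\big[e^{-\tilde Z_w};\,u+\zeta\le\tilde Z_w\le1/\zeta\ \big|\ \text{end observations}\big]=\frac{e^{-u-\zeta}-e^{-1/\zeta}+o(1)}{\sqrt{4\pi k_n}} .$$
Letting $\varepsilon\to\infty$ and then $\zeta\downarrow0$ proves (9).

**Step 3: Other competitors.** If the event in (9) occurs and $w$ is not a peak, then some non-neighbor $w'$ meeting $w$ has $Z_{w'}\ge u$.

Among lengths comparable to $|w|$, both the lattice lengths and the starting points of each length are spaced at least $ch$ apart. Hence at most $Cd^2$ such intervals meet $w$ and satisfy $|w\triangle w'|\le dh$. By Lemma 4(3), they reduce the probability in (9) by at most $\delta_Re^{-u}p_n$, where
$$\delta_R\triangleq C\sum_{d\ge R/2}d^2e^{-c\eta(d-1)}\longrightarrow0\qquad(R\to\infty).$$

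There are $O(\Lambda^2)$ lattice lengths in all, since $\Sigma(\Xi)\le\Lambda^2$. Fix two non-comparable lengths $m<m'$. There are $O(\Lambda/m)$ lattice intervals of length $m$ per unit time, and each meets $O(\Lambda)$ lattice intervals of length $m'$. By Lemma 4(3), all non-comparable pairs together remove a density of
$$O(\Lambda^6\varepsilon^{-1-a/2})=o(1/\varepsilon).$$

**Step 4: Counting peaks.** A band has $(R^2-R+1)/h$ lattice intervals per unit time, and $\Sigma(\text{band})\sim R^2hv_n/4$. Since $hv_n\to\eta$, for $R$ large enough that $\delta_R<q(\eta)^2$ we obtain
$$\liminf_{\varepsilon\to\infty}\frac{\varepsilon\,r(\Xi,u)}{e^{-u}\,\Sigma(\Xi)}\ge\Big(1-\frac1R\Big)\frac{4\,(q(\eta)^2-\delta_R)}{\eta^2}.$$
Let $R\to\infty$ and then $\eta\downarrow0$. By (8), the right side tends to one.

**Step 5: A single length.** Use the lattice $(ih,m+ih]$, $i\ge0$. Both ends now move together, so the limiting walk in Step 2 has steps $\mathcal N(-\eta,2\eta)$. Thus (9) holds with $q(2\eta)$ in place of $q(\eta)^2$.

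There are no non-comparable pairs, so the condition $m\le\varepsilon^{1-a}$ is not needed. We obtain
$$\liminf_{\varepsilon\to\infty}\ \varepsilon e^u\,r(\{m\},u)\ge\frac{q(2\eta)-\delta_R}\eta .$$
The same limits in $R$ and $\eta$ complete the proof. ∎

## Appendix F. Proof of Lemma 7

Keep one length for each value of $\lfloor\Lambda\log m\rfloor$, so that $|\Xi|=N\triangleq N(\Xi)\le\Lambda^2$. Only intervals with lengths in $\Xi$ are considered below. On this range, $2a\Lambda\le mv_m\le2\Lambda$. Give each interval $w$ the *mass* $v_w\triangleq v_{|w|}$.

**Step 1: What the alarms must collect.** For $|w|=m$, put $b=b_m(u)$ and $g_w=\min\{1,e^{S_w-b}\}$. Then
$$e^{S_w}=(e^{S_w}-e^b)^++e^bg_w,\qquad1-\beta_m(u)=\mathbb E(e^{S_w}-e^b)^++e^b\,\mathbb P(Z_w\ge u).$$
By Lemma 1(3) and the hypothesis, the sum of $g_w$ over the pierced intervals of length $m$ has lower density at least $\mathbb P(Z_w\ge u)$. Multiply by $v_m$, sum over $m$, and apply Lemma 4(1). This gives
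$$\text{lower density of }\sum_{w\text{ pierced}}v_wg_w\ \ge\ c_0\,e^{-u}N/\varepsilon,\tag{10}$$
where $c_0>0$ does not depend on $u$.

**Step 2: What the alarms can collect at one level.** Fix $w$ and $d\ge1$. Consider the intervals $w'$ of comparable length that meet $w$ and satisfy $v_w|w\triangle w'|\le d$. They involve $O(d)$ lengths and $O(d/v_w)$ positions for each length. Their total mass is therefore at most $Cd^2$.

Call an intersecting ordered pair $(w,w')$ *distant* if its lengths are not comparable or if $v_w|w\triangle w'|>d$.

Fix $x\ge0$. Assign each pierced interval with $Z_w\ge u-x$ to the first alarm it contains. If an alarm receives total mass $H$, then the sum of $v_wv_{w'}$ over the distant pairs assigned to it is at least $H(H-Cd^2)$. Hence
$$H\le Cd^2+1+\sum_{\text{distant pairs assigned to this alarm}}v_wv_{w'}.\tag{11}$$

Each pair is assigned to at most one alarm. We may therefore bound the last sum, added over all alarms, by the sum over all distant pairs with $Z_w,Z_{w'}\ge u-x$. By Lemma 4(3), the comparable pairs contribute, per unit time and in expectation, at most
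$$\sum_{m\in\Xi}v_m\,Ce^{x-u}p_m\sum_{j\ge d}j^2e^{-c(j-1)}\le Ce^{x-u-c_1d}\,N/\varepsilon$$
for some constant $c_1>0$. The non-comparable pairs contribute at most
$$CN^2\Lambda^2e^{2(x-u)}\varepsilon^{-1-a/2}.$$
This is $o(1/\varepsilon)$, uniformly for $x\le x_0\triangleq3\bar\theta\log\Lambda$.

Take $d=R+x/c_1$ with $R\ge1$. Let $r_T$ be the expected number of alarms up to time $T$, divided by $T$. By (11), for all $T$ and all $x\in[0,x_0]$,
$$\frac1T\,\mathbb E\sum_{\substack{w\subset[1,T]\\w\text{ pierced}}}v_w\mathbf 1\{Z_w\ge u-x\}\le C(R+x)^2r_T+\big(Ce^{-u-c_1R}+o(1)\big)\frac N\varepsilon .\tag{12}$$

**Step 3: Integrating over levels.** Since $\theta_m\le\bar\theta$,
$$g_w\le\min\{1,e^{(Z_w-u)/\bar\theta}\}\le\Lambda^{-3}+\int_0^{x_0}\mathbf 1\{Z_w\ge u-x\}\,e^{-x/\bar\theta}\,\frac{dx}{\bar\theta}.$$
One alarm pierces total mass at most $\sum_{m\in\Xi}mv_m\le2\Lambda^3$, so the first term contributes at most $2$ per alarm. Integrate (12), let $T\to\infty$, and compare with (10):
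$$c_0\,e^{-u}\frac N\varepsilon\le\frac{CR^2}{\mathbb E[\tau]}+\big(Ce^{-u-c_1R}+o(1)\big)\frac N\varepsilon .$$
Choose $R$, independently of $u$, so that $Ce^{-c_1R}\le c_0/2$. The claim follows for all large $\varepsilon$. ∎
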